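\documentclass[12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{The role of dimension, size and connectivity in the diversity-induced resonance of resting neuron networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how Gaussian diversity changes the linear response of $N$ electrically coupled FitzHugh-Nagumo neurons, as long as the unforced network stays at rest. The neuron parameters lie in a range that includes those of P\'erez, Mirasso, Toral and Gunton. In the limit where the stability margin $\Delta$ of the mean neuron vanishes, we find the critical diversity and the response curve on lattices of dimension one, two and three whose side is much larger than $\Delta^{-1/2}$. The limiting enhancement of the response is absent on chains, finite and explicit on sheets of $N=\Delta^{-\gamma}$ neurons with $\gamma>1$, and unbounded in three dimensions exactly when $\ln N\ll\Delta^{-1/2}$. On random regular networks there is a sharp threshold in the degree. Above it the resonance holds for all $N\gg1/\Delta$. Below it the critical diversity vanishes as $N\to\infty$, however the network is wired. For the parameters of P\'erez et al.\ the threshold lies between eight and nine neighbors.
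\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The cells of an excitable tissue are never identical, and their differences can be useful. Cartwright (\cite{Cartwright}) showed that a heterogeneous medium of silent cells can oscillate as a whole. Tessone, Mirasso, Toral and Gunton (\cite{Tessone}) found that an intermediate amount of diversity can greatly increase the response of an ensemble to a weak periodic signal. This effect, diversity-induced resonance, has since been studied in many settings, including models of pancreatic islets (\cite{Scialla21,Scialla25}). Its analysis usually rests on mean-field approximations such as the order parameter expansion (\cite{Monte}). Rigorous results on the related oscillations induced by noise have been obtained for mean-field coupling (\cite{Lucon}).

P\'erez, Mirasso, Toral and Gunton (\cite{Perez}) simulated FitzHugh-Nagumo (FHN) neurons on random networks and observed that, for electrical coupling, the response depends strongly on the connectivity. They gave two accounts of the resonance. In their mean-field theory, diversity deforms the nullcline of the average potential. In their microscopic picture, diversity turns some neurons into pacemakers, which then drive the others. Neither account involves the structure of the network. It is therefore natural to ask which networks can use diversity to amplify a signal, and which of the two mechanisms is responsible.

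In this paper we answer these questions for infinitesimal signals and for networks that are at rest in their absence, mainly near the threshold of oscillation. The two mechanisms turn out to compete. On a lattice the stability margin $\Delta$ of the homogeneous system is reduced by diversity $\sigma$ to
\[
\Delta-\Lambda\sigma^2-P(\sigma).
\]
The first correction is collective. The second comes from the most excitable region and grows with the size of the lattice. We compute both, and prove that only the first one amplifies the signal. Their ratio fixes the height of the resonance and singles out two as the marginal dimension. We also find the connectivity needed for the resonance to persist in arbitrarily large networks. To our knowledge these are the first rigorous results on diversity-induced resonance beyond global coupling.

The analysis reduces the problem to a random Schr\"odinger operator, and it borrows several ideas from that subject. The term $P$ is an optimal fluctuation in the sense of Halperin and Lax and of Zittartz and Langer (\cite{HL,ZL}). For a white noise potential in the continuum, its sharp constant was established by Chouk and van Zuijlen and by Hsu and Labb\'e (\cite{CvZ,HsuLabbe}). A second-order shift of the spectral edge appears in Elgart's work on the three-dimensional Anderson model (\cite{Elgart}). The exponential substitution that we use follows Hairer and Labb\'e (\cite{HairerLabbe}), and the influence of rare regions on phase transitions is reviewed in (\cite{Vojta}). In the continuum results the shift is removed as an infinite renormalization constant. Here we need it together with $P$, in a joint limit where the two are comparable. Moreover, our potential solves a nonlinear random equation, and the response requires the spectral measure of the uniform vector as well as the lowest eigenvalue. The proofs below do not rely on those results.

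The paper is organized as follows. Section \ref{sec:model} describes the model and the networks. Section \ref{sec:results} states the results, section \ref{sec:proofs} proves them, and section \ref{sec:conclusions} contains the conclusions.

\section{FitzHugh-Nagumo model}
\label{sec:model}

\subsection{Dynamical equations}

We place $N$ neurons on a connected graph in which every vertex has $k$ neighbors. They obey
\begin{align}
\epsilon\dot x_i&=f(x_i)-y_i-K(Lx)_i, \qquad f(x)=\beta x-x^3,\label{eq:x}\\
\dot y_i&=x_i-cy_i+a_i+A\sin\Omega t,\label{eq:y}
\end{align}
where $(Lx)_i=x_i-k^{-1}\sum_{j\sim i}x_j$. The parameters are $a_i=a+\sigma\xi_i$, with independent standard Gaussian variables $\xi_i$. The constants $\epsilon,\beta,c,K>0$ are fixed. We write
\[
m=1-\epsilon c^2,\qquad K_c=\beta-\epsilon c,\qquad \Omega_H=\sqrt{m/\epsilon},\qquad b=\frac{6cK_c}{m}-3,
\]
and assume throughout that
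\begin{equation}
0<m\le 2cK_c<3m. \label{eq:standing}
\end{equation}
The middle inequality says that $b\ge0$. The last one is used only in Theorem \ref{thm:sparse}.

The electrically coupled model of (\cite{Perez}) takes this form after subtracting $1/2$ from $x$ and $0.1$ from $y$, which adds $0.04$ to $a$. It has $\beta=1/4$, $\epsilon=0.01$, $c=4.6$ and $K=0.6$. Thus $m=0.7884$ and $K_c=0.204$, and (\ref{eq:standing}) holds.

For $\sigma=A=0$ we consider the uniform equilibrium $x_0<-\sqrt{K_c/3}$ on the left branch, where $x_0-cf(x_0)+a=0$. Instead of $a$ we use as a parameter the stability margin
\[
\Delta=\epsilon c-f'(x_0)=3x_0^2-K_c>0 .
\]
At $\Delta=0$ a single neuron loses stability, with eigenvalues $\pm i\Omega_H$.

\subsection{Coupling scenarios: lattices versus random networks}

A \emph{lattice} is the periodic box of side $n$ in dimension $D$, so that $N=n^D$ and $k=2D$. Its diffusion constant is $\nu=K/(2D)$.

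A family of \emph{expanders} is one in which every nonzero eigenvalue of $L$ is at least a fixed $\lambda_*>0$. The degree may be bounded or not, and global coupling is included. By Friedman's theorem (\cite{Friedman}), for fixed $k\ge3$ a random $k$-regular graph has this property, with probability tending to one, for any $\lambda_*<1-2\sqrt{k-1}/k$.

\subsection{Rest state and global response}

For $A=0$ the equilibria are the solutions of
\begin{equation}
x-cf(x)+cKLx+a+\sigma\xi=0. \label{eq:eq}
\end{equation}
Functions of vectors act componentwise, and a vector added to a matrix acts by multiplication. We fix $\xi$ and follow the solution that starts from $x_0$ as $\sigma$ increases. This is the \emph{rest state}. The \emph{critical diversity} $\sigma_c$ is the first value at which it ceases to be linearly stable.

For $\sigma<\sigma_c$ a weak signal produces a small periodic response. With $X=N^{-1}\sum_ix_i$, we study the weak-signal limit of the spectral amplification factor,
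\[
\eta(\sigma,\Omega)=\lim_{A\to0}\frac{4}{A^2}\left|\frac{\Omega}{2\pi}\int_0^{2\pi/\Omega}e^{-i\Omega t}X(t)\,dt\right|^2 .
\]
Stability and response are both governed by the symmetric matrix
\begin{equation}
H=KL+\epsilon c-f'(x). \label{eq:H}
\end{equation}
Let $E_0(\sigma)$ be its lowest eigenvalue, and let $\mu$ be its spectral measure in the unit vector $N^{-1/2}(1,\dots,1)$. Lemma \ref{lem:reduction} shows that stability means $E_0>0$, and that a homogeneous network with margin $E$ has the response
\[
\eta_E(\Omega)=\left|(c+i\Omega)E+\epsilon(\Omega_H^2-\Omega^2)\right|^{-2}.
\]
In particular $\eta_E(\Omega_H)=\epsilon/E^2$.

The \emph{critical mode} is the positive normalized ground state $\phi$ of $H$ at $\sigma_c$. We call it \emph{localized} if a set of $o(N)$ neurons carries a fraction $1-o(1)$ of $\sum_i\phi_i^2$.

\section{Results}
\label{sec:results}

All limits are taken along sequences of networks, and limits of random quantities are in probability. The collective effect of diversity is measured by
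\begin{equation}
\Lambda=\frac1N\sum_\lambda\frac{1}{(m+cK\lambda)^2}\left(\frac{12K_c}{K\lambda+\Delta}+b\right),\label{eq:Lambda}
\end{equation}
where the sum runs over the $N$ eigenvalues of $L$.

\subsubsection{Lattices}

The effect of the most excitable region involves the Gagliardo-Nirenberg constant
\[
I_D=\inf_{\varphi\in H^1(\mathbb{R}^D)\setminus\{0\}}\frac{\left(\int|\nabla\varphi|^2+\varphi^2\right)^2}{\int\varphi^4},
\]
which is positive for $D\le3$. One has $I_1=16/3$ and $I_2\approx23.4$ (\cite{Weinstein}). We define
\begin{equation}
M=\ln(N\Delta^{D/2}),\qquad \kappa_D=\frac{24K_c}{m^2I_D\,\nu^{D/2}},\qquad P(\sigma)=(\kappa_DM\sigma^2)^{2/(4-D)} .\label{eq:P}
\end{equation}

\begin{theorem}\label{thm:lattice}
Consider lattices of dimension $D\in\{1,2,3\}$ with $\Delta\to0$ and $n\Delta^{1/2}\to\infty$. Let $\sigma_*$ be the positive root of $\Lambda\sigma^2+P(\sigma)=\Delta$. Then $\sigma_c/\sigma_*\to1$ and, uniformly for $\sigma\le\sigma_c$,
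\begin{equation}
E_0(\sigma)=\Delta-\Lambda\sigma^2-P(\sigma)+o(\Delta).\label{eq:margin}
\end{equation}
For every fixed $s<1$, uniformly for $\sigma\le s\sigma_c$ and $\Omega>0$,
\begin{equation}
\eta(\sigma,\Omega)=(1+o(1))\,\eta_{\Delta-\Lambda\sigma^2}(\Omega).\label{eq:response}
\end{equation}
If $\limsup\Lambda\sigma_*^2/\Delta<1$, the critical mode is localized.
\end{theorem}

No upper bound on $N$ is required. The term $P$ appears in the margin (\ref{eq:margin}) but not in the response (\ref{eq:response}). The resonance is thus described by one number, the share $\theta=\lim\Lambda\sigma_c^2/\Delta$ of the margin that is removed collectively.

\begin{corollary}\label{cor:lattice}
In the setting of Theorem \ref{thm:lattice}, for fixed $0\le s<1$,
\begin{equation}
\frac{\eta(s\sigma_c,\Omega_H)}{\eta(0,\Omega_H)}\longrightarrow\frac1{(1-\theta s^2)^2},\label{eq:curve}
\end{equation}
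with the following values of $\theta$.
\begin{enumerate}
\item[(a)] If $D=1$, then $\theta=0$.
\item[(b)] If $D=2$ and $\ln N/\ln(1/\Delta)\to\gamma\in[1,\infty]$, then $\theta=\left[1+8\pi(\gamma-1)/I_2\right]^{-1}$.
\item[(c)] If $D=3$, then $\Lambda$ has a finite positive limit $\Lambda_3$. If $\Delta^{1/2}\ln N\to\tau\in[0,\infty)$, then $\theta$ is the positive root of $\theta+(\kappa_3\tau\theta/\Lambda_3)^2=1$. If $\Delta^{1/2}\ln N\to\infty$, then $\theta=0$.
\end{enumerate}
\end{corollary}

The height of the limiting curve (\ref{eq:curve}) is $(1-\theta)^{-2}$. A chain gains nothing from diversity. In three dimensions the height is infinite exactly when $\ln N\ll\Delta^{-1/2}$. On a sheet it equals
\begin{equation}
\left(1+\frac{I_2}{8\pi(\gamma-1)}\right)^2\approx\left(1+\frac{0.93}{\gamma-1}\right)^2,\label{eq:sheet}
\end{equation}
which depends on none of $\epsilon$, $\beta$, $c$ and $K$. In any finite network $\eta(\sigma,\Omega_H)$ diverges at $\sigma_c$ itself. For $\theta<1$ this divergence is confined to a window of vanishing relative width.

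\subsubsection{Random networks}

On expanders the collective term can act alone.

\begin{theorem}\label{thm:expander}
Consider expanders with $\Delta\to0$ and $N\Delta\to\infty$. Suppose that either $K\lambda_*>K_c$, or $\Delta\ln N\to0$. Then $\sigma_c^2=(1+o(1))\Delta/\Lambda$. For every fixed $s<1$, Eq.~(\ref{eq:response}) holds uniformly for $\sigma\le s\sigma_c$ and $\Omega>0$, and hence (\ref{eq:curve}) holds with $\theta=1$.
\end{theorem}

Under the first condition the network may be arbitrarily large. The next result is a converse, and it does not need $\Delta$ to be small.

\begin{theorem}\label{thm:sparse}
Fix $\Delta>0$ and let $N\to\infty$. Suppose that the networks are lattices of a fixed dimension $D\ge1$, or arbitrary connected graphs of a fixed degree $k\ge3$ with
\[
K\left(1-2\sqrt{k-1}/k\right)<K_c .
\]
Then there is a constant $C$ such that $\sigma_c\le C/\sqrt{\ln N}$ with probability tending to one. The critical mode is localized, and for every fixed $\Omega\ne\Omega_H$,
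\[
\sup_{\sigma<\sigma_c}\left|\frac{\eta(\sigma,\Omega)}{\eta(0,\Omega)}-1\right|\longrightarrow0 .
\]
\end{theorem}

By Friedman's theorem, the first condition of Theorem \ref{thm:expander} holds for random $k$-regular graphs whenever $K(1-2\sqrt{k-1}/k)>K_c$. The threshold is therefore sharp, apart from the case of equality, and random wiring attains it. For the parameters of (\cite{Perez}) the left side is $0.2031$ at $k=8$ and $0.2229$ at $k=9$, while $K_c=0.204$. Nine random neighbors suffice for the resonance at arbitrarily large sizes, and no arrangement of eight does. This threshold concerns very large systems: by the second condition of Theorem \ref{thm:expander}, three random neighbors suffice while $\ln N\ll1/\Delta$.

As an illustration, the mean neuron of (\cite{Perez}) has $\Delta\approx0.099$, and for global coupling $\Lambda$ tends to about $0.653$. This gives $\sqrt{\Delta/\Lambda}\approx0.39$, close to the value $\sigma=0.4$ at which that paper displays a regular response. The comparison is only indicative, since the simulations use a finite $A$ and a finite $\Delta$.

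\section{Expansion around the rest state}
\label{sec:proofs}

We write $\langle u,v\rangle=\sum_iu_iv_i$, with norms $\|u\|_p$ and $\|u\|=\|u\|_2$. Averages over neurons are denoted by $\overline u$, and $|u|_p=N^{-1/p}\|u\|_p$. The constants $C$ do not depend on $N$ or on small $\Delta$. The symbols $o$ and $O$ are understood in probability, uniformly over the stated range of $\sigma$.

\subsection{Reduction to a Schr\"odinger operator}

Put $\delta=x-x_0$, $m_\Delta=m+c\Delta$ and $R=(m_\Delta+cKL)^{-1}$. The matrix $R$ is symmetric, with nonnegative entries and row sums $1/m_\Delta$. Equations (\ref{eq:eq}) and (\ref{eq:H}) become
\begin{align}
\delta&=z-cR(3x_0\delta^2+\delta^3),\qquad z=-\sigma R\xi,\label{eq:delta}\\
H&=KL+\Delta+q,\qquad q=6x_0\delta+3\delta^2.\label{eq:Hq}
\end{align}
The Gaussian part of $-q$ is $V=-6x_0z$. If $\|z\|_\infty=o(1)$, then (\ref{eq:delta}) is a contraction on a small ball in the maximum norm. Its solution satisfies $\|\delta\|_\infty\le2\|z\|_\infty$ and is continuous in $\sigma$, so it is the rest state for $\sigma\le\sigma_c$.

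\begin{lemma}\label{lem:reduction}
An equilibrium is linearly stable if and only if $H>0$. If $\sigma_c$ is finite, the rest state extends smoothly to $\sigma_c$ and $E_0(\sigma_c)=0$. For $\sigma\le\sigma_c$,
\begin{equation}
|\delta|_2\le\sigma|\xi|_2/m,\qquad \overline{\delta^8}\le C\left(\overline{\delta^2}+\overline{|\sigma\xi|^{8/3}}\right).\label{eq:apriori}
\end{equation}
For $\sigma<\sigma_c$,
\begin{equation}
\eta=\frac1{c^2+\Omega^2}\left|\int\frac{d\mu(E)}{E+\zeta}\right|^2,\qquad \zeta=\frac{\epsilon(\Omega_H^2-\Omega^2)}{c+i\Omega}.\label{eq:stieltjes}
\end{equation}
\end{lemma}

\begin{proof}
The linearized equations are $\epsilon\dot u=(\epsilon c-H)u-v$ and $\dot v=u-cv+A\sin\Omega t$. An eigenvalue $E$ of $H$ gives a $2\times2$ block with trace $-E/\epsilon$ and determinant $(m+cE)/\epsilon$. This block is stable exactly when $E>0$. Eliminating $v$ at frequency $\Omega$ gives $(H+\zeta)\hat u=-A/(c+i\Omega)$, which proves (\ref{eq:stieltjes}).

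The Jacobian of (\ref{eq:eq}) is $m+cH$, which is at least $m$ while $H\ge0$. Hence $\partial_\sigma x=-(m+cH)^{-1}\xi$. This gives the continuation up to $\sigma_c$ and the first bound in (\ref{eq:apriori}). For the second, multiply
\[
m_\Delta\delta+cKL\delta+c(3x_0\delta^2+\delta^3)+\sigma\xi=0
\]
by $\delta^5$ and average. Since $\langle\delta^5,L\delta\rangle\ge0$, we get $c\,\overline{\delta^8}\le C\,\overline{|\delta|^7}+\overline{|\sigma\xi||\delta|^5}$. Young's inequality finishes the proof.
\end{proof}

We say that $\mu$ \emph{concentrates at} $E_*$ if $\mu\{|E-E_*|>t\Delta\}=o(1)$ for every fixed $t>0$.

\begin{lemma}\label{lem:response}
Suppose that $\mu$ concentrates at $E_*$, with $|E_*|\le C\Delta$, and fix $t_0>0$. Then $\eta=(1+o(1))\eta_{E_*}(\Omega)$, uniformly over all $\sigma<\sigma_c$ and $\Omega$ with $E_0+|\zeta|\ge t_0\Delta$. If $E_*\ge t_0\Delta$ at $\sigma_c$, the critical mode is localized.
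\end{lemma}

\begin{proof}
For $\Omega\le\Omega_H$ we have $\operatorname{Re}\zeta\ge0$, and for $\Omega>\Omega_H$ we have $|\operatorname{Im}\zeta|\ge\sqrt m\,|\zeta|$. Thus $E+|\zeta|\le C|E+\zeta|$ for all $E\ge0$, and
\[
\left|\frac{E_*+\zeta}{E+\zeta}-1\right|\le C\,\frac{|E-E_*|}{E+|\zeta|}.
\]
The right side is bounded on the support of $\mu$, and it is at most $Ct/t_0$ where $|E-E_*|\le t\Delta$. Its integral tends to zero, and (\ref{eq:stieltjes}) gives the first claim.

For the second, $\|\phi\|_1^2/N=\mu\{0\}=o(1)$. The set where $\phi_i>N^{-1/2}$ has at most $N^{1/2}\|\phi\|_1=o(N)$ elements. Outside it, $\sum\phi_i^2\le N^{-1/2}\|\phi\|_1=o(1)$.
\end{proof}

\subsection{Lattices: scales and basic inequalities}

Let $\ell=\Delta^{-1/2}$, so that $M=D\ln(n/\ell)\to\infty$. The eigenvalues of $L$ are $\lambda(p)=1-D^{-1}\sum_j\cos p_j$, with $p\in(2\pi/n)\mathbb{Z}^D\cap(-\pi,\pi]^D$. They satisfy $\lambda(p)\asymp|p|^2$ and $K\lambda(p)=\nu|p|^2+O(|p|^4)$. Since $n\gg\ell$, comparison of sums with integrals gives
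\begin{equation}
\frac1N\sum_\lambda(K\lambda+E)^{-2}\le CE^{D/2-2}\qquad(\Delta\le E\le1),\label{eq:sum}
\end{equation}
and
\begin{equation}
\Lambda\asymp\ell\ \ (D=1),\qquad \Lambda\sim\frac{12K_c}{\pi Km^2}\ln\frac1\Delta\ \ (D=2),\qquad \Lambda\to\Lambda_3\ \ (D=3).\label{eq:Lasymp}
\end{equation}
Here $\Lambda_3$ is the average over $(-\pi,\pi]^3$ of the summand in (\ref{eq:Lambda}) at $\Delta=0$.

We work with $\sigma\le\sigma_0=2\sigma_*$. By the definition of $\sigma_*$,
\begin{equation}
\Lambda\sigma_0^2\le4\Delta,\qquad \sigma_0^2\ell^{4-D}\le C/M.\label{eq:scales}
\end{equation}
These bounds imply $\sigma_0^2\ln N=\sigma_0^2(M+D\ln\ell)\to0$. So $\|z\|_\infty=o(1)$, and we use the small solution $\delta$ of (\ref{eq:delta}) on the whole range $\sigma\le\sigma_0$.

Define
\[
\cE(v)=K\langle v,Lv\rangle=\nu\sum_{\rm edges}(v_i-v_j)^2,\qquad \|v\|_*^2=\cE(v)+\Delta\|v\|^2,
\]
and measure a potential $Z$ by
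\[
\tn Z=\sup_{v\ne0}|\langle Z,v^2\rangle|/\|v\|_*^2 .
\]
This norm is monotone on nonnegative potentials, and $\tn1=1/\Delta$. It is translation invariant, so $\tn{RZ}\le\tn Z/m$. We call $Z$ \emph{negligible} if $\tn Z=o(1)$. Three standard tools will be used.

\emph{Localization.} For fixed $0<t\le1$, cover the lattice by at most $Ce^M$ overlapping cubes $B$ of side comparable to $\ell/t$. Choose cutoffs $\chi_B$ supported in them, with $\sum_B\chi_B^2=1$ and $\sum_B(\chi_B(i)-\chi_B(j))^2\le Ct^2\Delta$ for $i\sim j$. Expanding the squares gives
\begin{equation}
\sum_B\cE(\chi_Bv)\le\cE(v)+Ct^2\Delta\|v\|^2.\label{eq:ims}
\end{equation}

\emph{Concentration.} If $F(\xi)$ has Lipschitz constant $L_0$, then $F>\Ex F+rL_0$ has probability at most $e^{-r^2/2}$ (\cite{BLM}). Given one such function $F_B$ for each cube, a union bound yields
\begin{equation}
\max_BF_B\le\max_B\Ex F_B+(1+o(1))L_0\sqrt{2M}.\label{eq:conc}
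\end{equation}

\emph{The Gagliardo-Nirenberg inequality.} By scaling, the supremum of $\|\varphi\|_4^2/(\nu\|\nabla\varphi\|^2+E\|\varphi\|^2)$ on $\mathbb{R}^D$ is
\[
g(E)=I_D^{-1/2}\nu^{-D/4}E^{D/4-1}.
\]
Let $v$ be supported in a cube, and let $\tilde v$ be its multilinear interpolation. Jensen's inequality gives $\int\tilde v^2\le\|v\|^2$ and $\nu\int|\nabla\tilde v|^2\le\cE(v)$. Comparison with the piecewise constant interpolation gives $\|v\|_4\le\|\tilde v\|_4+C\cE(v)^{1/2}$. Therefore
\begin{equation}
\|v\|_4^2\le\left(g(E)^{1/2}+C\right)^2\left(\cE(v)+E\|v\|^2\right).\label{eq:gn}
\end{equation}
The prefactor is $(1+o(1))g(E)$ as $E\to0$. By (\ref{eq:ims}), for $\Delta\le E\le1$ the inequality holds for every $v$ on the lattice with the prefactor $CE^{D/4-1}$.

\subsection{Lattices: elimination of the short waves}

Let $J=\min(M,\ell)^{1/2}$, so that $J\to\infty$ and $J\Delta\to0$. Set
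\[
G=(KL+J\Delta)^{-1},\qquad w=GV,\qquad V_<=J\Delta\,w .
\]
Then $V=KLw+V_<$, and $V_<$ is the long-wave part of $V$. By (\ref{eq:sum}) and (\ref{eq:scales}),
\begin{equation}
\Ex w_i^2\le CJ^{D/2-2}\sigma_0^2\ell^{4-D}\le CJ^{D/2-2}/M,\qquad \Ex V_{<,i}^2=o(\Delta^2).\label{eq:var}
\end{equation}

We claim that $\|w\|_\infty=o(1)$. For $D=2,3$, Eqs.~(\ref{eq:Lasymp}) and (\ref{eq:scales}) give $\sigma_0^2\ell^{4-D}\ln\ell\le C$. Then $\Ex w_i^2\,\ln N\to0$, and a union bound proves the claim. For $D=1$, on an interval $B$ of length comparable to $\ell$,
\[
\max_Bw^2\le C\ell^{-1}\sum_Bw_i^2+C\ell\sum_B(w_{i+1}-w_i)^2 .
\]
The right side has mean at most $C\sigma_0^2\ell^3\to0$. Now apply (\ref{eq:conc}) to $\max_B|w|$, with $L_0^2=\Ex w_i^2=o(1/M)$.

The next lemma allows quadratic terms to be replaced by their means everywhere on the lattice, including its most exceptional regions.

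\begin{lemma}\label{lem:squares}
Let $T$ be a real translation-invariant matrix with $TT^{\mathsf T}\le CG$, and let $Y=\sigma T\xi$. Then $\Ex Y_i^2\le C\Delta$, and $Y^2-\Ex Y_i^2$ is negligible.
\end{lemma}

\begin{proof}
By homogeneity we may take $\sigma=\sigma_0$. The variance $y^2=\Ex Y_i^2$ is at most $C\sigma_0^2N^{-1}\operatorname{tr}G\le C\Lambda\sigma_0^2\le C\Delta$. Let $Z=Y^2-y^2$. For cubes of side comparable to $\ell$, put
\[
F_B=\sup_v\big|\,\|vY\|-y\|v\|\,\big|,
\]
where $v$ is supported in $B$ and $\|v\|_*\le1$. Such $v$ satisfy $y\|v\|\le C$ and $\|v\|_4^2\le C\ell^{2-D/2}$. Since $\langle Z,v^2\rangle=\|vY\|^2-y^2\|v\|^2$,
\[
F_B^2\le\sup_v|\langle Z,v^2\rangle|\le F_B(F_B+C).
\]
By (\ref{eq:ims}), it suffices to prove that $\max_BF_B=o(1)$.

The Lipschitz constant of $F_B$ is at most $L_0=\sigma_0\sup_v\|vT\|_{\rm op}$. H\"older's inequality and (\ref{eq:gn}) give
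\[
\|vT\|_{\rm op}^2\le C\|vG^{1/2}\|_{\rm op}^2=C\sup_{u\ne0}\frac{\|vu\|^2}{\cE(u)+J\Delta\|u\|^2}\le C\|v\|_4^2\,(J\Delta)^{D/4-1}.
\]
Hence $L_0^2M\le C\sigma_0^2\ell^{4-D}MJ^{D/4-1}\to0$. In view of (\ref{eq:conc}), it remains to show that $\Ex F_B\to0$.

Fix $0<t<1$ and let $r=\lceil t\ell\rceil$. Write $v_h$ for the translate of $v$ by $h\in\{0,\dots,r-1\}^D$. Then
\[
\langle Z,v^2\rangle=\langle\tilde Z,v^2\rangle+r^{-D}\sum_h\langle Z,(v-v_h)(v+v_h)\rangle,
\]
where $\tilde Z$ is the corresponding average of translates of $Z$. Since $\operatorname{Cov}(Z_i,Z_j)=2\operatorname{Cov}(Y_i,Y_j)^2$, Parseval's identity and (\ref{eq:sum}) give
\[
\Ex\tilde Z_i^2\le Cr^{-D}\sigma_0^4N^{-1}\operatorname{tr}G^2\le Cr^{-D}\sigma_0^4\ell^{4-D}.
\]
By the Cauchy-Schwarz inequality on $B$, the supremum of the first term has mean at most
\[
C\ell^2(\Ex\tilde Z_i^2)^{1/2}\le Ct^{-D/2}\sigma_0^2\ell^{4-D}\le Ct^{-D/2}/M .
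\]
In the second term, $\|v-v_h\|\le Cr$ and $\|v+v_h\|_4\le C\ell^{1-D/4}$. The $4$-norm of $Z$ on the enlarged cube has mean at most $C\Delta\ell^{D/4}$. By H\"older's inequality the supremum of this term has mean at most $Cr\Delta\ell\le Ct$. Thus $\limsup\Ex F_B^2\le Ct$, and $t$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:effective}
Let $E_*=\Delta-\Lambda\sigma^2$. For $u=e^wv$, uniformly in $v$ and in $\sigma\le\sigma_0$,
\begin{equation}
\langle u,Hu\rangle=\cE(v)+E_*\|v\|^2-\langle V_<,v^2\rangle+o(1)\|v\|_*^2 .\label{eq:effective}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:delta}) and (\ref{eq:Hq}), $H=KL+\Delta-V+U$ with
\[
U=3\delta^2-18cx_0^2R\delta^2-6cx_0R\delta^3 .
\]
Lemma \ref{lem:squares} with $T=R$ shows that $z^2-\Ex z_i^2$ is negligible and that $\tn{z^2}=O(1)$. Equation (\ref{eq:delta}) and Jensen's inequality give $(\delta-z)^2\le C\|\delta\|_\infty^2R\delta^2$. It follows that $\tn{\delta^2}\le2\tn{z^2}+o(1)\tn{\delta^2}$. Thus $\tn{\delta^2}=O(1)$ and $(\delta-z)^2$ is negligible. By the Cauchy-Schwarz inequality, so is $\delta^2-z^2$. Using $3x_0^2=K_c+\Delta$, we conclude that
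\begin{equation}
\tn{U+b\,\Ex z_i^2}=o(1),\qquad \tn{\,|U|\,}=O(1).\label{eq:U}
\end{equation}

The substitution $u=e^wv$ gives the identity
\[
\cE(u)=\nu\sum_{\rm edges}e^{w_i+w_j}(v_i-v_j)^2+\langle Ke^{-w}Le^w,u^2\rangle .
\]
As $\|w\|_\infty=o(1)$, the first term is $(1+o(1))\cE(v)$. Taylor's formula gives, uniformly over sites,
\[
Ke^{-w}Le^w=V-V_<-(1+o(1))W,\qquad W_i=\frac\nu2\sum_{j\sim i}(w_j-w_i)^2 .
\]
The term $V$ cancels the one in $H$. Apply Lemma \ref{lem:squares} with $T=\nabla GR$, where $\nabla$ is any nearest-neighbor difference. It shows that $W-\Ex W_i$ is negligible, with
\[
\Ex W_i=\frac{36x_0^2\sigma^2}{N}\sum_\lambda\frac{K\lambda}{(m_\Delta+cK\lambda)^2(K\lambda+J\Delta)^2}.
\]
The factor $K\lambda/(K\lambda+J\Delta)^2$ differs from $1/(K\lambda+\Delta)$ by at most $2J\Delta/(K\lambda+\Delta)^2$. By (\ref{eq:sum}) and (\ref{eq:scales}), replacing one by the other changes $\Ex W_i$ by $O(J\Delta/M)=o(\Delta)$. Therefore
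\[
\Ex W_i+b\,\Ex z_i^2=\Lambda\sigma^2+o(\Delta).
\]

It remains to replace $u^2$ by $v^2$ in the potential terms. For $\Delta$, $U$ and $W$ this costs $o(1)\|v\|_*^2$, since their absolute values have bounded norms. For the last term, $|V_<(e^{2w}-1)|\le CJ\Delta w^2$. This is negligible by Lemma \ref{lem:squares} with $T=(J\Delta)^{1/2}GR$, because its mean is $o(\Delta)$ by (\ref{eq:var}).
\end{proof}

\subsection{Lattices: the most excitable region}

\begin{lemma}\label{lem:long}
Let $\Gamma(E)=\sup_{v\neq0}\langle V_<,v^2\rangle/(\cE(v)+E\|v\|^2)$. Uniformly for $\sigma\le\sigma_0$ and for $E/\Delta$ in compact subsets of $(0,\infty)$,
\[
\Gamma(E)=\left(P(\sigma)/E\right)^{1-D/4}+o(1).
\]
\end{lemma}

\begin{proof}
The quantity $\Gamma$ is linear in $\sigma$ and, when positive, decreasing in $E$. It is thus enough to take $\sigma=\sigma_0$ and a fixed ratio $E/\Delta$. Put $\tilde\sigma=6|x_0|\sigma/m_\Delta$. By (\ref{eq:P}),
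\[
\tilde\sigma\sqrt{2M}\,g(E)=(1+o(1))\left(P(\sigma)/E\right)^{1-D/4},
\]
and this is bounded. We have $V_<=-\tilde\sigma\,\Pi\xi$, where $\Pi=m_\Delta J\Delta\,GR$ satisfies $0\le\Pi\le1$.

For the upper bound, take cubes of side comparable to $\ell/t$, with $t$ small, and let $E'=E-Ct^2\Delta$. Let $F_B$ be the supremum of $|\langle V_<,v^2\rangle|/(\cE(v)+E'\|v\|^2)$ over $v$ supported in $B$. By (\ref{eq:ims}), $\Gamma(E)\le\max_BF_B$. By (\ref{eq:gn}), the Lipschitz constant of $F_B$ is at most $(1+o(1))\tilde\sigma g(E')$. By the Cauchy-Schwarz inequality and (\ref{eq:var}),
\[
\Ex F_B\le Cg(E')\,|B|^{1/2}(\Ex V_{<,i}^2)^{1/2}\to0 .
\]
Now apply (\ref{eq:conc}) and let $t\to0$.

For the lower bound, choose a smooth compactly supported $\varphi$ for which $\varphi(\cdot/\ell)$ attains at least $(1-t)g(E)$ in the continuum. Place at least $e^M/C$ disjoint translates $v_j$ of this function on the lattice, with $C$ depending on $\varphi$. Riemann sums give
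\[
\|v_j\|_4^2\ge(1-t-o(1))\,g(E)\left(\cE(v_j)+E\|v_j\|^2\right).
\]
Moreover,
\[
\|(1-\Pi)v_j^2\|\le C(J\Delta)^{-1}\|Lv_j^2\|\le CJ^{-1}\|v_j^2\| .
\]
The Gaussian variables $\langle V_<,v_j^2\rangle$ therefore have a common variance $(1+o(1))\tilde\sigma^2\|v_j\|_4^4$, and their correlations are bounded by some $\rho=o(1)$. By Slepian's inequality (\cite{LT}), their standardized maximum stochastically dominates $\sqrt\rho\,\xi'_0+\sqrt{1-\rho}\,\max_j\xi'_j$, with independent standard Gaussians $\xi'_j$. This equals $(1+o(1))\sqrt{2M}$. Letting $t\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Fix $t>0$, and note that $\|e^wv\|=(1+o(1))\|v\|$. At $E=P(\sigma)+t\Delta$, Lemma \ref{lem:long} bounds $\Gamma(E)$ by a constant less than one. Hence, for some $c_t>0$ and all $v$,
\begin{equation}
\cE(v)-\langle V_<,v^2\rangle+E\|v\|^2\ge c_t\|v\|_*^2.\label{eq:coercive}
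\end{equation}
This absorbs the error in (\ref{eq:effective}) and gives $E_0\ge E_*-P-t\Delta-o(\Delta)$.

If $P\ge2t\Delta$, take $E=P-t\Delta$. Now $\Gamma(E)$ exceeds a constant greater than one, so the left side of (\ref{eq:coercive}) is at most $-c_t\|v\|_*^2$ for some $v\neq0$. If $P<2t\Delta$, take $v=1$ and use $|V_<|_2=o(\Delta)$, which follows from (\ref{eq:var}). In both cases $E_0\le E_*-P+2t\Delta+o(\Delta)$. This proves (\ref{eq:margin}) on the whole range $\sigma\le\sigma_0$.

At $\sigma=s\sigma_*$, the sum $\Lambda\sigma^2+P(\sigma)$ is at most $s\Delta$ if $s<1$ and at least $s\Delta$ if $s>1$. It follows that $\sigma_c/\sigma_*\to1$, and that $E_0\ge(1-s-o(1))\Delta$ for $\sigma\le s\sigma_c$ and $s<1$.

By Lemma \ref{lem:response}, it remains to show that $\mu$ concentrates at $E_*$. Equations (\ref{eq:effective}) and (\ref{eq:coercive}) provide a constant $C_1$ such that $\|v\|_*^2\le C\langle u,(H+C_1\Delta)u\rangle$ whenever $u=e^wv$. Let $u_0=e^w$. Polarize (\ref{eq:effective}) and use $L1=0$, $\|1\|_*=\sqrt{N\Delta}$, $\|w\|_\infty=o(1)$ and $|V_<|_2=o(\Delta)$. We obtain
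\[
|\langle u,(H-E_*)u_0\rangle|\le o(1)\,\|v\|_*\sqrt{N\Delta}\qquad\text{for all }u.
\]
By duality,
\[
\big\|(H+C_1\Delta)^{-1/2}(H-E_*)u_0\big\|^2=o(N\Delta).
\]
On the part of the spectrum where $|E-E_*|>t\Delta$, the function $(E-E_*)^2/(E+C_1\Delta)$ is at least a positive constant times $\Delta$. The projection of $u_0$ on that part thus has norm $o(\sqrt N)$. The same holds for the constant vector, since $\|u_0-1\|=o(\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lattice}]
Equation (\ref{eq:curve}) follows from (\ref{eq:response}) and $\eta_E(\Omega_H)=\epsilon/E^2$. For $D=1$, Eqs.~(\ref{eq:Lasymp}) and (\ref{eq:scales}) give $\Lambda\sigma_*^2/\Delta\le C/M$. For $D=2$ we have $\Lambda\sigma_*^2/\Delta=(1+\kappa_2M/\Lambda)^{-1}$, and (\ref{eq:Lasymp}) gives $\kappa_2M/\Lambda\to8\pi(\gamma-1)/I_2$. For $D=3$, divide the equation for $\sigma_*$ by $\Delta$, and note that $\Delta^{1/2}(\ln N-M)\to0$.
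\end{proof}

\subsection{Expanders}

\begin{proof}[Proof of Theorem \ref{thm:expander}]
Here $\Lambda$ is bounded above and below, and the zero eigenvalue contributes $o(1)$ to it. We take $\sigma\le\min(\sigma_c,2\sqrt{\Delta/\Lambda})$. There is a constant $g_0>0$ such that
\begin{equation}
f'\le\epsilon c+K\lambda_*-g_0\label{eq:gap}
\end{equation}
on every segment from $x_0+z_i$ to $x_0+\delta_i$. If $K\lambda_*>K_c$, this follows from $f'\le\beta$. If $\Delta\ln N\to0$, it follows from $\|z\|_\infty+\|\delta\|_\infty=o(1)$.

Now let $w$ be the solution of $KLw=V-\overline V$ with $\overline w=0$. The entries of $z$ and $w$ are centered Gaussians of variance at most $C\Delta$, so $|z|_8+|w|_8=O(\Delta^{1/2})$. Also $\overline z=O(\sqrt{\Delta/N})=o(\Delta)$.

We first estimate $\delta'=\delta-z$. By (\ref{eq:apriori}), $\overline{|\delta|^p}=O(\Delta)$ for $2\le p\le8$. Averaging (\ref{eq:delta}) then gives $\overline{\delta'}=O(\Delta)$. The left side of (\ref{eq:eq}) vanishes at $x_0+\delta$ and equals $c(3x_0z^2+z^3)$ at $x_0+z$. Subtract these two values, multiply by $\delta'$ and average. The spectral gap and (\ref{eq:gap}) give
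\[
m|\delta'|_2^2-cK\lambda_*\left(\overline{\delta'}\right)^2\le c\,|3x_0z^2+z^3|_2\,|\delta'|_2 .
\]
Hence $|\delta'|_2=O(\Delta)$. Interpolation with $\overline{\delta'^8}=O(\Delta)$ gives $\overline{|\delta|^3}+\overline{\delta^4}=O(\Delta^{3/2})$. Using (\ref{eq:Hq}) and the average of (\ref{eq:delta}) again, we find
\[
\overline q=-b\,\overline{z^2}+o(\Delta),\qquad |q+V|_2=O(\Delta^{3/4}),\qquad |q|_4=O(\Delta^{1/4}).
\]

Take the trial vector $u_0=1+w$. Then $Hu_0=(q+V)-\overline V+\Delta u_0+qw$, so $|Hu_0|_2=O(\Delta^{3/4})$. Furthermore,
\[
\overline{u_0Hu_0}=\overline{wV}+\Delta\,\overline{u_0^2}+\overline q+2\,\overline{qw}+\overline{qw^2}
=\Delta-b\,\overline{z^2}-\overline{wV}+o(\Delta).
\]
The Gaussian quadratic form $b\,\overline{z^2}+\overline{wV}$ is proportional to $\sigma^2$. Its mean is $\Lambda\sigma^2+o(\Delta)$ and its variance is $O(\Delta^2/N)$.

By (\ref{eq:gap}), the second eigenvalue of $H$ is at least $g_0$. The component $u_\perp$ of $u_0$ orthogonal to the ground state therefore satisfies
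\[
|u_\perp|_2^2+\overline{u_\perp Hu_\perp}\le C|Hu_0|_2^2=O(\Delta^{3/2}).
\]
It follows that $E_0=\Delta-\Lambda\sigma^2+o(\Delta)$ and $\mu\{E_0\}=1-o(1)$. Since $E_0\ge0$ up to $\sigma_c$, the range of $\sigma$ must end at $\sigma_c$, and $E_0(\sigma_c)=0$ gives $\Lambda\sigma_c^2=(1+o(1))\Delta$. Lemma \ref{lem:response} gives the response.
\end{proof}

\subsection{Networks with too few connections}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
For a set $S$ of neurons, let $L_S$ and $H_S$ be the principal submatrices of $L$ and $H$. We first choose $r$ so that the lowest eigenvalue of $KL_S$ is less than $K_c$ for every ball $S$ of radius $r$. On a lattice this eigenvalue is $O(r^{-2})$. On a $k$-regular graph, the closed walks of length $2r$ from the center stay in $S$, and there are at least as many of them as on the $k$-regular tree. The $2r$-th root of the latter number tends to $2\sqrt{k-1}$ (\cite{Kesten}), and it is a lower bound for the largest adjacency eigenvalue of $S$. So a large $r$ works in both cases.

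Consider on such a ball the equation
\begin{equation}
(1-c\beta+cKL_S)x+cx^3=0.\label{eq:patch}
\end{equation}
At every solution, $H_S=KL_S-K_c+3x^2$ has a negative eigenvalue. For $x=0$ this is the choice of $r$. For $x\ne0$, evaluating (\ref{eq:patch}) where $|x_i|$ is largest gives $x_i^2\le\beta-1/c=K_c-m/c$ for all $i$. Then (\ref{eq:patch}) and (\ref{eq:standing}) imply
\[
\langle x,H_Sx\rangle=\sum_ix_i^2\left(2x_i^2-m/c\right)<0 .
\]
There are finitely many types of balls, and the solutions stay bounded under bounded changes of the right side. By compactness, the negative eigenvalue persists when the right side of (\ref{eq:patch}) is sufficiently small.

We now find a local pattern of parameters that enforces this equation, whatever the rest of the network does. With $p(x)=(1-c\beta+cK)x+cx^3$, Eq.~(\ref{eq:eq}) reads
\begin{equation}
p(x_i)-\frac{cK}{k}\sum_{j\sim i}x_j+a_i=0.\label{eq:site}
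\end{equation}
Let $h$ be large, let $\partial S$ be the outer boundary of $S$, and let $n_i$ be the number of neighbors of $i$ in $\partial S$. Call $S$ \emph{marked} if
\[
|a_i-cKhn_i/k|\le1/h\quad(i\in S),\qquad |a_j+p(h)|\le1/h\quad(j\in\partial S).
\]
Set $\sigma_1=C_2h^3/\sqrt{\ln N}$. At this diversity and for large $N$, a given ball is marked with probability at least $\exp(-Ch^6/\sigma_1^2)$. This is at least $N^{-1/2}$ for a suitable $C_2$ independent of $h$. There are at least $N/C$ disjoint sets $S\cup\partial S$. With probability tending to one, therefore, some ball is marked and $\max_i|a_i|\le Ch^3$.

On this event, evaluating (\ref{eq:site}) where $|x_i|$ is largest shows that every equilibrium has $\|x\|_\infty\le Ch$, with $C$ independent of $h$. On $\partial S$ we get $p(x_j)=p(h)+O(h)$, so $x_j=h+O(1/h)$. On $S$, Eq.~(\ref{eq:site}) becomes (\ref{eq:patch}) with a right side $O(1/h)$. For a large fixed $h$, every equilibrium at $\sigma_1$ is thus unstable. Hence $\sigma_c\le\sigma_1$.

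Finally, $\sigma_c\to0$ and (\ref{eq:apriori}) give $\int(E-\Delta)^2d\mu(E)=|q|_2^2=o(1)$, uniformly for $\sigma\le\sigma_c$. So $\mu$ concentrates at $\Delta$. Since $\zeta\ne0$ for $\Omega\ne\Omega_H$, Lemma \ref{lem:response} gives the remaining claims.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined how Gaussian diversity changes the weak-signal response of resting, electrically coupled FHN networks near threshold, under condition (\ref{eq:standing}). The resonance predicted by mean-field theory occurs on expanders with a large enough spectral gap, and on three-dimensional lattices with $\ln N\ll\Delta^{-1/2}$. Its position $\sqrt{\Delta/\Lambda}$ is given by the spectrum of the network. On long chains there is no resonance, and on sheets its height is the parameter-free expression (\ref{eq:sheet}). Among networks of fixed degree $k$, its persistence at all sizes is decided by comparing $K(1-2\sqrt{k-1}/k)$ with $K_c$.

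The proofs also separate the two mechanisms proposed in (\cite{Perez}). The short-wave part of the diversity acts in the same way everywhere. It moves the whole population toward its threshold and increases the response. The long-wave part creates rare regions, of diameter of order $\Delta^{-1/2}$, which are more excitable than their surroundings. They contribute nothing to the global response at leading order, yet they can destabilize the rest state first. For a resting network, these incipient pacemakers limit the resonance.

Our results do not describe signals of finite amplitude, the dynamics beyond $\sigma_c$, or chemical synapses. In particular, they do not exclude a large response from a lattice that is already firing.

\end{document}
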